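# A sharp contrast threshold in the central limit theorem for the eigenvalues of graph Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat\lambda_l$ be the $l$-th eigenvalue of the graph Laplacian built on $n$ independent samples from a density $\rho$ on a closed manifold. Li, García Trillos, Li and Suchan proved that $\sqrt n(\hat\lambda_l-\mathbb E\hat\lambda_l)$ is asymptotically Gaussian when $\rho\in C^{2,\alpha}$ and the limiting eigenvalue is simple. We study how far the assumption on $\rho$ can be weakened. On surfaces, the theorem holds for every measurable density with $\sup\rho/\inf\rho<2$, at all bandwidths above the connectivity scale. The constant $2$ is sharp. On every closed manifold of dimension at least two we construct a density with $\sup\rho/\inf\rho\le2$, smooth except at one point and with simple spectrum, for which the theorem fails for every nontrivial eigenvalue and every centering. The positive result rests on a transference principle, valid in all dimensions $m\ge 2$: eigenvectors of the graph Laplacian inherit the full open range of gradient integrability of elliptic equations with measurable coefficients.

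***Keywords:*** graph Laplacian, central limit theorem, discontinuous density, Meyers exponent, laminates.

## 1. Introduction

Spectral methods describe a data set through the low eigenvalues and eigenvectors of a graph built on it. To attach error bars to their output, one needs to know how these quantities fluctuate. Let $x_1,\dots,x_n$ be independent samples from a density $\rho$ on an $m$-dimensional manifold $\mathcal M\subset\mathbb R^d$. The unnormalized graph Laplacian with kernel $\eta$ and bandwidth $\varepsilon$ is
$$\Delta_nu(x_i)=\frac1{n\varepsilon^{m+2}}\sum_{j}\eta\Big(\frac{|x_i-x_j|}{\varepsilon}\Big)\big(u(x_i)-u(x_j)\big).\tag{1.1}$$
Its eigenpairs $(\hat\lambda_l,\hat u_l)$ approximate the eigenpairs $(\lambda_l,u_l)$ of $\Delta_\rho=-\rho^{-1}\operatorname{div}(\rho^2\nabla\,\cdot\,)$.

Li, García Trillos, Li and Suchan [21] proved the central limit theorem (CLT)
$$\sqrt n\,(\hat\lambda_l-\mathbb E\hat\lambda_l)\xrightarrow{d}\mathcal N(0,\sigma_l^2),\tag{1.2}$$
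where
$$\sigma_l^2=\int_{\mathcal M}\psi_l^2\,\rho,\qquad \psi_l=2\rho|\nabla u_l|^2-\lambda_lu_l^2-\lambda_l .\tag{1.3}$$
They assume that $\lambda_l$ is simple, that $\rho\in C^{2,\alpha}$, and that $n\varepsilon^{m+4}\gg(\log n)^2$.

Since (1.2) is centered at the mean, it involves no bias, and no derivative of $\rho$ appears in (1.3). One might therefore expect it to hold for every density bounded above and below. In this paper we show that it does not, and on surfaces we find the exact boundary. **The CLT survives arbitrary discontinuities of ratio less than $2$, and a single point at which $\rho$ oscillates with ratio $2$ can destroy it.**

The number $2$ arises as follows. The variance (1.3) is finite exactly when $\nabla u_l\in L^4$. For planar elliptic equations with conductivity in $[\kappa^{-1},\kappa]$, the critical integrability exponent of the gradient is $2\kappa/(\kappa-1)$. A density of contrast $\kappa$ gives such a conductivity, namely a multiple of $\rho^2$, and the exponent equals $4$ at $\kappa=2$.

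The proof has three parts. We first derive a deterministic formula for the change of an eigenvalue when one point is added to the cloud. It reduces the CLT to an $L^p$ bound, $p>4$, on discrete gradients of eigenvectors, and it shows that the CLT fails whenever $\sigma_l=\infty$. We then prove the $L^p$ bound. The quasiconformal methods behind the planar exponent are not available on a graph, so we glue local solutions of continuum equations into one approximate solution, in a way that loses nothing in the exponent. Finally, we construct densities of contrast $2$ with $\sigma_l=\infty$.

### 1.1. Setup and Assumptions

**Assumption 1.** $\mathcal M\subset\mathbb R^d$ is a smooth, compact, connected manifold without boundary, of dimension $m\ge2$. The density $\rho$ is Borel measurable and lies between two positive constants.

**Assumption 2.** The kernel $\eta:[0,\infty)\to[0,\infty)$ is Lipschitz, non-increasing and zero on $[1,\infty)$, and $\frac12\int_{\mathbb R^m}\eta(|v|)v_1^2\,dv=1$.

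**Assumption 3.** The bandwidth $\varepsilon=\varepsilon_n$ satisfies $\varepsilon\to0$ and $n\varepsilon^m/\log n\to\infty$.

These assumptions are in force throughout.

**Definition 1** (Local contrast). We set
$$\kappa(\rho)=\sup_{x\in\mathcal M}\ \lim_{t\downarrow0}\ \frac{\operatorname{ess\,sup}_{B(x,t)}\rho}{\operatorname{ess\,inf}_{B(x,t)}\rho}.$$

Thus $\kappa(\rho)\le\sup\rho/\inf\rho$, and $\kappa(\rho)=1$ if $\rho$ is continuous.

#### 1.1.1. Weighted Laplace–Beltrami operators with measurable weights

The operator $\Delta_\rho$ is defined on $L^2(\rho)$ by the form $\mathcal D(f,g)=\int\nabla f\cdot\nabla g\,\rho^2$ on $H^1(\mathcal M)$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$. We normalize by $\int u_l^2\rho=1$ and $\frac1n\sum_i\hat u_l(x_i)^2=1$. Then $\psi_l\in L^1$ and $\int\psi_l\rho=0$. The eigenfunctions are bounded by the De Giorgi–Moser theorem, so $\sigma_l<\infty$ if and only if $\nabla u_l\in L^4$.

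Let $\mathcal A_\kappa$ be the set of measurable symmetric matrix fields on $\mathbb R^m$ with eigenvalues in $[\kappa^{-1},\kappa]$. For $A\in\mathcal A_\kappa$ and $G\in L^2(\mathbb R^m;\mathbb R^m)$, let $T_AG$ be the unique gradient field $\nabla w\in L^2$ with $\operatorname{div}(A\nabla w-G)=0$.

**Definition 2** (Meyers exponent). We set
$$p_m(\kappa)=\sup\Big\{s\ge2:\ \sup_{A\in\mathcal A_\kappa}\|T_A\|_{L^s\to L^s}<\infty\Big\},\qquad \kappa_m=\sup\{\kappa:\ p_m(\kappa)>4\}.$$

Classical results, recalled in Appendix B, give
$$p_2(\kappa)\ge\frac{2\kappa}{\kappa-1},\quad\text{hence }\kappa_2\ge2,\qquad\text{and}\qquad\kappa_m>1\ \text{ for all }m.\tag{1.4}$$

### 1.2. Main Results

**Theorem 1.** *Suppose that $\lambda_l$ is simple and $\kappa(\rho)<\kappa_m$. The latter holds if $m=2$ and $\kappa(\rho)<2$, and in every dimension if $\rho$ is continuous. Then $\sigma_l<\infty$ and*
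$$\mathbb E\Big[\Big(\sqrt n(\hat\lambda_l-\mathbb E\hat\lambda_l)-\frac1{\sqrt n}\sum_{i=1}^n\psi_l(x_i)\Big)^2\Big]\to0.\tag{1.5}$$
*In particular, $n\operatorname{Var}\hat\lambda_l\to\sigma_l^2$ and (1.2) holds, jointly for any finite set of simple eigenvalues.*

The next theorem shows that the strict inequality $\kappa(\rho)<2$ cannot be relaxed.

**Theorem 2.** *For every $\mathcal M$ and every $x_0\in\mathcal M$ there is a density $\rho\in C^\infty(\mathcal M\setminus\{x_0\})$ with $\sup\rho\le2\inf\rho$ and with the following properties. All eigenvalues of $\Delta_\rho$ are simple. For every $l\ge2$, every kernel and bandwidth sequence satisfying Assumptions 2 and 3, and every $t>0$,*
$$\sup_{c\in\mathbb R}\ \mathbb P\big(|\hat\lambda_l-c|\le t/\sqrt n\big)\to0.\tag{1.6}$$

Thus $\kappa_2=2$ and $1<\kappa_m\le2$. By (1.6), $n\operatorname{Var}\hat\lambda_l\to\infty$, and no subsequence of $\sqrt n(\hat\lambda_l-c_n)$ is tight, whatever the constants $c_n$. The probabilistic part of Theorem 2 is the following general statement.

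**Theorem 3.** *If $\lambda_l$ is simple and $\nabla u_l\notin L^4(\mathcal M)$, then (1.6) holds.*

The analytic part of Theorem 1 is the following estimate.

**Theorem 4.** *Let $\kappa>\kappa(\rho)$, $2<p<p_m(\kappa)$ and $l\ge1$. There is a constant $C$ such that, for all large $n$ and with probability at least $1-n^{-10}$,*
$$\frac1n\sum_{i=1}^n\Big(\frac1{n\varepsilon^{m+2}}\sum_{j=1}^n\eta\Big(\frac{|x_i-x_j|}\varepsilon\Big)\big(\hat u_l(x_i)-\hat u_l(x_j)\big)^2\Big)^{p/2}\le C.$$
*On surfaces this applies whenever $2<p<2\kappa(\rho)/(\kappa(\rho)-1)$.*

**Remark 1.** The failure in Theorem 2 is typical. Up to normalization, the densities with simple spectrum that satisfy (1.6) for all $l\geq2$ form a residual subset of the measurable functions $\mathcal M\to[1,2]$ with the $L^1$ metric. See Section 3.

**Remark 2.** If $m=2$, $\kappa(\rho)\ge2$ and $\lambda_l$ is simple, our proof still gives $n\operatorname{Var}\hat\lambda_l=O(\varepsilon^{-\beta})$ for every $\beta>2-4/\kappa(\rho)$. At contrast $2$, the divergence is therefore slower than any power of $1/\varepsilon$.

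**Remark 3.** For $m\ge3$ we do not prove that $\kappa_m=2$. This is now a question about continuum equations alone. By Appendix B, it follows if the Beurling–Ahlfors transform on $1$-forms in $\mathbb R^m$ has $L^4$ norm $3$. The authors of [1] obtain the sharp norm in the plane and state that their argument extends to forms in higher dimensions. With that extension, Theorems 1 and 2 give the threshold $2$ in every dimension $m\geq 2$. None of our proofs uses [1].

### 1.3. Statistical Interpretation

It is shown in [21] that $\sigma_l^2/n$ is a Cramér–Rao bound for estimating $\lambda_l$. The densities of Theorem 2 are ones at which this expression is infinite. The estimator $\hat\lambda_l$ remains consistent there, by Lemma 6 below. However, an interval of length $O(n^{-1/2})$ around it covers $\lambda_l$ with probability tending to zero, even after its exact bias has been subtracted.

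### 1.4. Literature Review

Besides [21], distributional limits for graph Laplacian eigenvalues on manifolds were obtained by Bae and Polonik [9], for normalized Laplacians with a Gaussian kernel under uniform sampling. Chaubet and Divol [14] study minimax and efficient estimation for densities of smoothness at least two. The closest work on rough densities is that of Divol [15]. For a differently normalized kernel and a class of measures that includes all densities bounded above and below, he proves a variance bound of order $(n\varepsilon^m)^{-1}$, which is insensitive to regularity. Our results show that fluctuations at the finer scale $n^{-1/2}$ do depend on regularity. Lipschitz estimates on data clouds are known for smooth densities [13] and for homogeneous Poisson clouds [3].

Combining the Efron–Stein inequality with a leave-one-out analysis is the strategy of [21]. Our passage from graphs to nonlocal equations follows [11, 12]. The proof of Theorem 3 is modeled on the principle that an infinite information bound excludes regular estimators [25].

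#### 1.4.1. Higher integrability for related operators

Meyers [22] proved that $p_m(\kappa)>2$. The sharp planar exponent comes from Astala's theorem [4] and from [7, 20]. Its relation to singular integrals in higher dimensions is discussed in [18]. Faraco [16] introduced staircase laminates to show, as Milton had conjectured, that scalar conductivities already attain this exponent; see also [5]. We use his idea, modified to account for the weight on the right side of the eigenvalue equation.

Biskup, Salvi and Wolff [10] used a perturbative lattice Meyers estimate to prove a CLT for effective conductances at small contrast. For i.i.d. conductances on the torus no such restriction is needed [17], whereas here it is necessary. Our local compactness step is in the tradition of Murat and Tartar's div-curl argument and of [8]; see [2] for limits of convolution-type energies. We do not know of an earlier transfer of the exact Meyers range to graphs.

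### 1.5. Outline

Section 2 proves Theorems 1, 3 and 4. Section 3 proves Theorem 2, and Section 4 concludes. The appendices collect standard facts on nonlocal seminorms and on elliptic equations.

**Additional Notation.** We write $d(x,y)$ for geodesic distance and $p'=p/(p-1)$. Constants $c,C$ may depend on $\mathcal M,\rho,\eta,l$ and the exponents, but not on $n$.

## 2. Analysis

For a finite list $Y=(y_j)$ of points of $\mathcal M$, define $\Delta_Y$ by (1.1), summing over $Y$. We keep the factor $1/n$ in $\Delta_Y$ and in $\langle f,g\rangle=\frac1n\sum_jf_jg_j$, whatever the length of $Y$. Let $\lambda_l(Y)$ be the $l$-th eigenvalue, and put
$$\delta_Y(x)=n\big(\lambda_l(Y\cup x)-\lambda_l(Y)\big).$$

Fix $\theta=\theta_n\to0$ with $\theta\ge\varepsilon$ and $\theta^{m+2}n\varepsilon^m/\log n\to\infty$. Using a maximal net, partition $\mathcal M$ into cells $P$ of diameter at most $\theta\varepsilon$ and volume at least $c(\theta\varepsilon)^m$. Call $Y$ *balanced* if
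$$|\#(Y\cap P)-n\rho(P)|\le\theta n\rho(P)\quad\text{for every cell }P.$$
Suppose that $Y$ consists of $n$ or $n-1$ independent points with densities $\rho\,(1+O(n^{-1/2}))$. Since $n^{-1/2}=o(\theta)$, Chernoff's bound gives, for large $n$,
$$\mathbb P(Y\text{ is not balanced})\le Cn\exp(-c\,\theta^{m+2}n\varepsilon^m)\le n^{-10}.\tag{2.1}$$

Both probabilistic theorems follow from one deterministic statement.

**Theorem 5.** *Let $\lambda_l$ be simple. The following hold uniformly over balanced lists $Y$.*

1. *$\|\delta_Y-\psi_l-\lambda_l\|_{L^1(\mathcal M)}\to0$ as $n\to\infty$.*
2. *If $\kappa>\kappa(\rho)$ and $2<p<p_m(\kappa)$, then $\|\delta_Y\|_{p/2}\le C$ and $\|\delta_Y\|_\infty\le C\varepsilon^{-2m/p}$ for large $n$.*

*Proof of Theorem 1.* We can take $p>4$ in Theorem 5. Fatou's lemma gives $\psi_l\in L^{p/2}$, and by interpolation the convergence in part 1 holds in $L^2$.

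Let $Z=\hat\lambda_l-\frac1n\sum_i\psi_l(x_i)$ and $Y=(x_1,\dots,x_{n-1})$. Then $Z$ differs from a function of $Y$ by $\frac1n(\delta_Y-\psi_l-\lambda_l)(x_n)$. The Efron–Stein inequality and symmetry give
$$n\operatorname{Var}Z\le\mathbb E\,\|\delta_Y-\psi_l-\lambda_l\|_{L^2(\rho)}^2 .$$
Balanced lists contribute $o(1)$. So do the others, by (2.1) and the bound $|\delta_Y|\le Cn\varepsilon^{-m-2}\le Cn^3$. This proves (1.5), and the remaining claims follow from the classical CLT. ∎

For Remark 2, apply the same inequality to $Z=\hat\lambda_l$ and use $\|\delta_Y\|_2^2\le\|\delta_Y\|_\infty^{2-p/2}\|\delta_Y\|_{p/2}^{p/2}\le C\varepsilon^{2-8/p}$ for $2<p<2\kappa(\rho)/(\kappa(\rho)-1)$.

*Proof of Theorem 3.* We show that a nearly undetectable change of the density shifts $\sqrt n\hat\lambda_l$ by any prescribed amount.

Fix $b\in\mathbb R$ and $\gamma>0$. Since $\psi_l\in L^1\setminus L^2$ has mean zero, a multiple of a centered truncation of $\psi_l$ gives a bounded function $\xi$ with
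$$\int\xi\rho=0,\qquad\int\xi\psi_l\rho=b,\qquad\int\xi^2\rho\le\log(1+\gamma^2).$$
Let $X'=(x_i')$ be an i.i.d. sample of size $n$ from $\rho(1+\xi/\sqrt n)$. The $\chi^2$ divergence of its law from that of $X=(x_i)$ is $(1+\frac1n\int\xi^2\rho)^n-1\le\gamma^2$. So their total variation distance is at most $\gamma$.

Couple $x_i$ and $x_i'$ maximally, independently over $i$. Then, for every $F\in L^1$,
$$\mathbb E|F(x_i')-F(x_i)|\le n^{-1/2}\|\xi\|_\infty\|F\|_{L^1(\rho)}.\tag{2.2}$$
The list $Y_i=(x_1',\dots,x_{i-1}',x_{i+1},\dots,x_n)$ is independent of $(x_i,x_i')$. By (2.1), all the $Y_i$ are balanced with probability tending to one. Telescoping, and then using (2.2) and Theorem 5(1), we get
$$\sqrt n\big(\lambda_l(X')-\lambda_l(X)\big)=\frac1{\sqrt n}\sum_i\big(\delta_{Y_i}(x_i')-\delta_{Y_i}(x_i)\big)=\frac1{\sqrt n}\sum_i\big(\psi_l(x_i')-\psi_l(x_i)\big)+o_{\mathbb P}(1).$$
For bounded $F$, the variable $n^{-1/2}\sum_i(F(x_i')-F(x_i))$ has mean $\int F\xi\rho$ and variance $O(n^{-1/2})$. By (2.2), it converges in probability to its mean for every $F\in L^1$. Hence $\sqrt n(\lambda_l(X')-\lambda_l(X))\to b$ in probability.

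Given constants $c_n$, put $S_n=\sqrt n(\hat\lambda_l-c_n)$. We have shown that
$$\mathbb P(|S_n|\le t)\le\mathbb P(|S_n-b|\le t+1)+\gamma+o(1).$$
The events on the right are disjoint for $b=j(2t+3)$, $j=1,\dots,J$. Averaging gives $\limsup_n\mathbb P(|S_n|\le t)\le1/J+\gamma$. Since $J$, $\gamma$ and $(c_n)$ are arbitrary, (1.6) follows. ∎

### 2.1. Spectral Convergence for Measurable Densities

Let $Y$ be balanced. On each cell $P$ set $\tilde\rho=\rho\,\#(Y\cap P)/(n\rho(P))$. Split $P$ into sets $P_j$ of $\tilde\rho$-mass $1/n$, one for each $y_j\in P$, and let $Tx=y_j$ on $P_j$. We identify a vector $(f_j)$ with the function equal to $f_j$ on $P_j$. Then $\langle f,g\rangle=\int fg\tilde\rho$ and $\langle\Delta_Yf,g\rangle=\mathcal E(f,g)$, where
$$\mathcal E(f,g)=\frac1{2\varepsilon^{m+2}}\iint K(x,y)(f(x)-f(y))(g(x)-g(y))\,dx\,dy$$
and $K(x,y)=\eta(|Tx-Ty|/\varepsilon)\tilde\rho(x)\tilde\rho(y)$. The eigenvalue equation holds pointwise on $\mathcal M$. Therefore a normalized $l$-th eigenvector $U$ satisfies
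$$\mathcal E(U,\varphi)=\lambda_l(Y)\int U\varphi\tilde\rho\qquad\text{for all }\varphi\in L^1(\mathcal M).\tag{2.3}$$
Since $\eta$ is Lipschitz and $|x-y|=d(x,y)+O(d(x,y)^3)$,
$$\big|K(x,y)-\eta(d(x,y)/\varepsilon)\rho(x)\rho(y)\big|\le C\theta\,\mathbf 1_{d(x,y)\le2\varepsilon}.\tag{2.4}$$
Define
$$[f]_p^p=\varepsilon^{-m-p}\iint_{d(x,y)\le2\varepsilon}|f(x)-f(y)|^p\,dx\,dy,\qquad\|f\|_{1,p}=\|f\|_p+[f]_p .$$
By (A1) in Appendix A, $\mathcal E(f,f)$ is comparable to $[f]_2^2$.

**Lemma 6.** *Along any sequence of balanced lists, $\lambda_l(Y)\to\lambda_l$ for every $l$. If $\lambda_l$ is simple then, with suitable signs, $U\to u_l$ in $L^2$ and*
$$\limsup_n\,[U-\varphi]_2\le C\|\nabla(u_l-\varphi)\|_2\qquad\text{for all }\varphi\in C^\infty(\mathcal M).$$

*Proof.* By (A2), a sequence with $\|f_n\|_{1,2}\le C$ has a subsequence converging in $L^2$ to some $f\in H^1$. Along it,
$$\mathcal E(f_n,\varphi)\to\mathcal D(f,\varphi)\qquad\text{for smooth }\varphi.\tag{2.5}$$
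To see this, write $y=x+\varepsilon v$ in a chart. The quotients $(f_n(x+\varepsilon v)-f_n(x))/\varepsilon$ converge weakly in $L^2_{\rm loc}(dx\,dv)$ to $df_x(v)$. The other factors are bounded and converge in measure, by (2.4) and the $L^1$ continuity of translations. Assumption 2 identifies the limit.

For smooth $\varphi$ we have $[\varphi\circ T-\varphi]_2=O(\theta)$, so $\mathcal E(\varphi\circ T,\varphi\circ T)\to\mathcal D(\varphi,\varphi)$. The min-max principle gives $\limsup\lambda_l(Y)\le\lambda_l$. By (2.3) and (2.5), the first $l$ eigenvectors converge along subsequences to orthonormal eigenfunctions of $\Delta_\rho$, whose eigenvalues are the limits of the $\lambda_j(Y)$. This gives $\liminf\lambda_l(Y)\ge\lambda_l$, and also $U\to u_l$ in the simple case. Finally, expanding the square gives $\mathcal E(U-\varphi,U-\varphi)\to\mathcal D(u_l-\varphi,u_l-\varphi)$. ∎

Because the sequence of lists is arbitrary, these limits are uniform over balanced lists.

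### 2.2. The Effect of Adding One Point

For $x\in\mathcal M$, let $\omega_x$ be the measure $\varepsilon^{-m-2}\eta(|x-Ty|/\varepsilon)\tilde\rho(y)\,dy$. Its mass $d_x$ is comparable to $\varepsilon^{-2}$, and $\omega_x(P_j)$ is the weight of the edge from $x$ to $y_j$. Put
$$\bar f(x)=\frac1{d_x}\int f\,d\omega_x,\qquad\Gamma_x(f,g)=\int(f-\bar f(x))(g-\bar g(x))\,d\omega_x,\qquad\Gamma f(x)=\Gamma_x(f,f).$$
Then $\Gamma f(x)\le\int(f-c)^2d\omega_x$ for every constant $c$. Take $c=f(x)$, or average over $c=f(z)$ with $z\in B(x,2\varepsilon)$. Jensen's inequality and (A1) give, for $p\ge2$,
$$\|\sqrt{\Gamma f}\|_p+\varepsilon^{m/p}\|\sqrt{\Gamma f}\|_\infty\le C[f]_p .\tag{2.6}$$
Similarly,
$$\|\bar f\|_p+\varepsilon^{m/p}\|\bar f\|_\infty\le C\|f\|_p,\qquad\|\bar f-f\|_2\le C\varepsilon[f]_2.\tag{2.7}$$

**Proposition 7.** *Let $\lambda_l$ be simple. Uniformly over balanced $Y$ and $x\in\mathcal M$,*
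$$\delta_Y(x)=\Gamma U(x)-\lambda_l\bar U(x)^2+o(1)\big(\Gamma U(x)+\bar U(x)^2\big).$$

*Proof.* The list $Y\cup x$ is balanced with $2\theta$ in place of $\theta$. By Lemma 6, $\mu=\lambda_l(Y\cup x)$ tends to $\lambda_l$, and
$$|\lambda_j(Y)-\mu|\ge c(1+\lambda_j(Y))\qquad\text{for }j\ne l.\tag{2.8}$$
Let $g$ be the restriction to $Y$ of an eigenvector for $\mu$. The equation at $x$ says that the value of this eigenvector at $x$ is $\bar g(x)d_x/(d_x-\mu)$. In particular $g\neq0$. Substituting this value in the other equations gives, for every vector $h$,
$$\langle(\Delta_Y-\mu)g,h\rangle=-\tfrac1nV(g,h),\qquad V(g,h)=\Gamma_x(g,h)-\frac{\mu d_x}{d_x-\mu}\bar g(x)\bar h(x).\tag{2.9}$$

Consider the seminorm $|h|_x=(\Gamma h(x)+\bar h(x)^2)^{1/2}$. We have $|V(g,h)|\le C|g|_x|h|_x$, and $|h|_x\le C\varepsilon^{-m/2}\|h\|_{1,2}$ by (2.6) and (2.7). Write $g=\alpha U+z$ with $z\perp U$, and take $h=\operatorname{sign}(\Delta_Y-\mu)z$ in (2.9). By (2.8),
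$$\|z\|_{1,2}\le\frac{C}{n\varepsilon^{m/2}}|g|_x,\qquad\text{and so}\qquad|z|_x\le\frac C{n\varepsilon^m}|g|_x .$$
Since $n\varepsilon^m\to\infty$, the case $\alpha=0$ would force $|g|_x=0$ and then $g=0$. We may thus take $\alpha=1$, and we obtain $|z|_x=o(1)|U|_x$. Taking $h=U$ in (2.9) gives $\delta_Y(x)=V(U,U)+V(z,U)$, which is the claim. ∎

*Proof of Theorem 5(1).* For smooth $\varphi$, the functions $\Gamma\varphi$ are uniformly bounded. By Taylor expansion and the symmetry of $\eta(|v|)$, they converge to $2\rho|\nabla\varphi|^2$ at every Lebesgue point of $\rho$. Since $f\mapsto\sqrt{\Gamma f(x)}$ is a seminorm, (2.6) and Lemma 6 give
$$\limsup_n\big\|\sqrt{\Gamma U}-\sqrt{2\rho}\,|\nabla u_l|\big\|_2\le C\|\nabla(u_l-\varphi)\|_2 .$$
The right side can be made arbitrarily small, so $\Gamma U\to2\rho|\nabla u_l|^2$ in $L^1$. By (2.7), $\bar U^2\to u_l^2$ in $L^1$. Now apply Proposition 7. ∎

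### 2.3. Gradient Estimates for Eigenvectors

**Proposition 8.** *Let $\kappa>\kappa(\rho)$ and $2<p<p_m(\kappa)$. For large $n$ and every balanced $Y$, any normalized $l$-th eigenvector satisfies $\|U\|_{1,p}\le C$.*

Together with Proposition 7, (2.6) and (2.7), this proves Theorem 5(2). It also proves Theorem 4, because of (2.1) and because the expression in that theorem is at most $C[U]_p^p$ by Jensen's inequality.

The main step is a Euclidean estimate. Let $d\nu=\frac12\eta(|v|)\,dv$, so that $v_1,\dots,v_m$ are orthonormal in $L^2(\nu)$. For a function $U$ on $\mathbb R^m$, put
$$DU(x,v)=\frac{U(x+\varepsilon v)-U(x)}\varepsilon .$$
Norms of functions of $(x,v)$ are taken with respect to $dx\,d\nu$. The notation $L^p(Q)$ restricts $x$ to $Q$.

**Proposition 9** (Transference). *Let $2<p<p_m(\kappa)$, and let $a(x,v)$ be measurable with values in $[\kappa^{-1},\kappa]$. Suppose that $U\in L^p(\mathbb R^m)$ and $H\in L^p(dx\,d\nu)$ satisfy*
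$$\iint(a\,DU+H)\,D\varphi\;d\nu\,dx=0\qquad\text{for all }\varphi\in L^{p'}(\mathbb R^m).\tag{2.10}$$
*Then $\|DU\|_p\le C_*\|H\|_p$, where $C_*$ depends only on $m,\eta,\kappa,p$.*

The statement is invariant under dilations. It therefore suffices to prove it for one value of $\varepsilon$, which we will choose small. Fix $s$ with $p<s<p_m(\kappa)$, and an even mollifier $\zeta_t$ supported in the ball of radius $t$. Put $J=aDU+H$ and define the flux
$$q(x)=\int\!\!\int_0^1v\,J(x-\vartheta\varepsilon v,v)\,d\vartheta\,d\nu(v).$$
For $\varphi\in C_c^\infty$ we have $\int q\cdot\nabla\varphi=\iint JD\varphi=0$, so $\operatorname{div}q=0$. For a unit cube $Q$, let $kQ$ be the concentric cube of side $k$, and set
$$e_Q=\|DU\|_{L^2(5Q)}+\varepsilon^{-1}\|H\|_{L^2(5Q)}.$$

#### 2.3.1. Local approximation

**Lemma 10.** *There is $C_0$ with the following property. For every $t\in(0,\frac14)$ there is $\varepsilon_0(t)\in(0,\frac14)$ such that, whenever (2.10) holds with $\varepsilon\le\varepsilon_0(t)$, every unit cube $Q$ admits $A_Q\in\mathcal A_\kappa$ and $w_Q\in H^1(4Q)$ for which $q_Q=A_Q\nabla w_Q$ is divergence free in $4Q$ and*

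1. *$\|\nabla w_Q\|_{L^s(3Q)}\le C_0e_Q$;*
2. *$|\zeta_t*(U-w_Q)|+|\zeta_t*(q-q_Q)|\le te_Q$ on $2Q$;*
3. *$\|DU\|_{L^2(Q)}\le\kappa\|\nabla w_Q\|_{L^2(Q)}+te_Q$.*

*Proof.* Let $C_0$ be the constant in (B2) of Appendix B. If $e_Q=0$, a constant $w_Q$ works. Suppose that the claim fails for some $t$, along a sequence with $\varepsilon_j\to0$ and $e_Q=1$. Then $H_j\to0$ in $L^2(5Q)$.

By (A2), after passing to a subsequence, $U_j-c_j\to w$ in $L^2(5Q)$ for some constants $c_j$ and some $w\in H^1$. On $4Q$ we may also assume the weak $L^2$ limits
$$DU_j\rightharpoonup v\cdot\nabla w,\qquad a_jDU_j\rightharpoonup J_\infty,\qquad q_j\rightharpoonup q_\infty=\int vJ_\infty\,d\nu .$$
In particular, $\operatorname{div}q_\infty=0$ and $\|\nabla w\|_{L^2(4Q)}\le1$.

Let $0\le\chi\in C_c^\infty(4Q)$ and test (2.10) with $\chi(U_j-c_j)$. Its difference quotient is $\chi DU_j+(U_j(x+\varepsilon_jv)-c_j)D\chi$. The second term converges strongly in $L^2$ to $w\,v\cdot\nabla\chi$. Hence
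$$\iint\chi a_j|DU_j|^2\to-\int w\,q_\infty\cdot\nabla\chi=\int\chi\,q_\infty\cdot\nabla w.\tag{2.11}$$
Now $a_j^2+1\le(\kappa+\kappa^{-1})a_j$, and $|q_\infty|^2\le\int J_\infty^2d\nu$ by Bessel's inequality. Weak lower semicontinuity and (2.11) give
$$|q_\infty|^2+|\nabla w|^2\le(\kappa+\kappa^{-1})\,q_\infty\cdot\nabla w\quad\text{a.e.}$$
With $b_\pm=(\kappa\pm\kappa^{-1})/2$, this reads $|q_\infty-b_+\nabla w|\le b_-|\nabla w|$. Thus $q_\infty=A\nabla w$, where $A-b_+I$ is a reflection multiplied by a factor in $[0,b_-]$. Such an $A$ belongs to $\mathcal A_\kappa$.

Take $w_Q=w+c_j$ and $A_Q=A$. Property 1 follows from (B2). For large $j$, property 2 follows from weak convergence. By (2.11), $\limsup_j\|DU_j\|^2_{L^2(Q)}\le\kappa^2\|\nabla w\|^2_{L^2(Q)}$, which gives property 3. This is a contradiction. ∎

#### 2.3.2. Gluing the local solutions

*Proof of Proposition 9.* Fix $\tau\in(0,\frac14)$, and let $t=\tau^3$ and $\varepsilon=\varepsilon_0(t)$. In Steps 1–3 the constants do not depend on $\tau$. Tile $\mathbb R^m$ by unit cubes $Q$. The functions $\chi_Q=\mathbf 1_Q*\zeta_\tau$ form a partition of unity. Define
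$$w=\sum_Q\chi_Qw_Q,\qquad F=\sum_Q\chi_Qq_Q,\qquad G=\sum_Q\mathbf 1_Q\nabla w_Q,\qquad A=\sum_Q\mathbf 1_QA_Q .$$
Let $e=(\sum_Qe_Q^p)^{1/p}$, which is finite since $DU,H\in L^p$. Note that $A\in\mathcal A_\kappa$ and $\|G\|_p\le Ce$. Put $\beta=\frac1p-\frac1s$.

*Step 1: $\nabla w$ is close to $G$, and $F$ is close to $AG$.* The function $\chi_Q$ differs from $\mathbf 1_Q$ on a set of measure at most $C\tau$. Hölder's inequality and property 1 give
$$\Big\|\sum_Q\chi_Q\nabla w_Q-G\Big\|_p+\|F-AG\|_p\le C\tau^\beta e.$$
Since $\sum_Q\nabla\chi_Q=0$, the remaining part of $\nabla w$ is $\sum_Q(w_Q-\zeta_t*U)\nabla\chi_Q$. Properties 1 and 2 give $\|w_Q-\zeta_t*U\|_{L^p(2Q)}\le Cte_Q$, and $|\nabla\chi_Q|\le C/\tau$. Therefore
$$\|\nabla w-G\|_p+\|F-A\nabla w\|_p\le C\tau^\beta e.\tag{2.12}$$

*Step 2: $F$ is nearly divergence free.* Let $\varphi\in C_c^\infty$, let $\varphi_Q$ be its mean on $3Q$, and put $\Phi_Q=(\varphi-\varphi_Q)\nabla\chi_Q$. Both $q_Q$ and $\zeta_t*q$ are divergence free, so
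$$\int F\cdot\nabla\varphi=\sum_Q\int\chi_Q(q_Q-\zeta_t*q)\cdot\nabla\varphi=-\sum_Q\int(q_Q-\zeta_t*q)\cdot\Phi_Q .$$
Each integral in the last sum equals
$$\int q_Q\cdot(\Phi_Q-\zeta_t*\Phi_Q)+\int\zeta_t*(q_Q-q)\cdot\Phi_Q .$$
By properties 1 and 2, this is at most $Cte_Q\|\Phi_Q\|_{W^{1,p'}}$ in absolute value. Poincaré's inequality gives $\|\Phi_Q\|_{W^{1,p'}}\le C\tau^{-2}\|\nabla\varphi\|_{L^{p'}(3Q)}$. Summing,
$$\Big|\int F\cdot\nabla\varphi\Big|\le C\tau e\|\nabla\varphi\|_{p'}.\tag{2.13}$$

*Step 3: absorption.* By (2.12) and (2.13), $|\int A\nabla w\cdot\nabla\varphi|\le C\tau^\beta e\|\nabla\varphi\|_{p'}$. The continuum estimate (B1) gives $\|\nabla w\|_p\le C\tau^\beta e$, and hence $\|G\|_p\le C\tau^\beta e$. Let $N=(\sum_Q\|DU\|_{L^2(Q)}^p)^{1/p}$. By property 3,
$$N\le\kappa\|G\|_p+te\le C\tau^\beta e\le C\tau^\beta\big(N+\varepsilon^{-1}\|H\|_p\big).$$
Fix $\tau$ so that $C\tau^\beta\le\frac12$. This also fixes $\varepsilon$, and $N\le\varepsilon^{-1}\|H\|_p$.

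*Step 4: small scales.* Constants may now depend on this fixed $\varepsilon$. Equation (2.10) says that $\int(J(x,v)-J(x-\varepsilon v,v))\,d\nu=0$ for a.e. $x$. Solving for $U(x)$ shows that, for every constant $c$,
$$|U(x)-c|\le C\|U-c\|_{L^1(B(x,\varepsilon))}+Ch(x),\qquad h(x)=\int\big(|H(x,v)|+|H(x-\varepsilon v,v)|\big)d\nu .$$
With the Poincaré inequality in (A2), we obtain
$$\|DU\|_{L^p(Q)}\le C\inf_c\|U-c\|_{L^p(2Q)}\le C\|DU\|_{L^2(3Q)}+C\|h\|_{L^p(2Q)} .$$
Summing $p$-th powers gives $\|DU\|_p\le C(N+\|H\|_p)\le C_*\|H\|_p$. ∎

#### 2.3.3. Return to the manifold

*Proof of Proposition 8.* Let $\gamma>0$ be small, depending only on $m,\eta,\kappa,p$. Each point of $\mathcal M$ has a normal coordinate ball $B$ with two properties. First, $\kappa^{-1/2}\le\rho/\rho_B\le\kappa^{1/2}$ a.e. in $B$, for some constant $\rho_B$. Second, distances and the volume element in $B$ are within a factor $1\pm\gamma$ of the Euclidean ones.

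Let $\chi\in C_c^\infty(B)$, and regard $V=\chi U$ as a function on $\mathbb R^m$. For large $n$ and $\varphi\in L^{p'}(\mathbb R^m)$, the quantity $\mathcal E(V,\varphi)$ depends only on $\varphi|_B$. By (2.4),
$$\rho_B^{-2}\mathcal E(V,\varphi)=\iint a\,DV\,D\varphi\,d\nu\,dx+\iint_{|v|\le3}b\,DV\,D\varphi\,dv\,dx .$$
Here $a=\rho(x)\rho(x+\varepsilon v)/\rho_B^2$, extended by $1$ outside the chart, takes values in $[\kappa^{-1},\kappa]$, and $|b|\le C(\eta,\kappa)\gamma$. By (A1), the last integral is at most $C_1\gamma\|DV\|_p\|D\varphi\|_{p'}$ in absolute value, with $C_1=C_1(m,\eta,\kappa,p)$. We choose $\gamma$ so that $C_*C_1\gamma\le\frac12$.

Write $f_{xy}=f(x)-f(y)$. Then
$$(\chi U)_{xy}\varphi_{xy}-U_{xy}(\chi\varphi)_{xy}=\chi_{xy}\big(U(y)\varphi_{xy}-\varphi(y)U_{xy}\big).$$
Apply this to $\varphi-c$ for a constant $c$, and use (2.3). We obtain
$$|\mathcal E(V,\varphi)|\le C\|U\|_p\|D\varphi\|_{p'}+C\int_Bg\,|\varphi-c|,$$
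where $g(y)=|U(y)|+\varepsilon^{-m-1}\int_{B(y,2\varepsilon)}|U_{xy}|\,dx$.

Choose $p_0\in(2,p)$ with $1/p_0<1/p+1/m$. Let $\varphi^\flat$ be the local average from (A2), and let $c$ be its mean on $B$. By (A2) and the Sobolev–Poincaré inequality,
$$\|\varphi-\varphi^\flat\|_{p'}\le C\varepsilon\|D\varphi\|_{p'},\qquad\|\varphi^\flat-c\|_{L^{p_0'}(B)}\le C\|D\varphi\|_{p'} .$$
In the same way, $\|U\|_p\le CR$, where $R=\|U\|_{1,p_0}+\varepsilon\|U\|_{1,p}$. Also $\|g\|_{p_0}+\varepsilon\|g\|_p\le CR$. Altogether,
$$\Big|\iint a\,DV\,D\varphi\,d\nu\,dx\Big|\le\big(C_1\gamma\|DV\|_p+CR\big)\|D\varphi\|_{p'} .$$
By the Hahn–Banach theorem, $V$ satisfies (2.10) with $\|H\|_p\le C_1\gamma\|DV\|_p+CR$. Proposition 9 then gives $\|DV\|_p\le CR$.

Summing over a finite partition of unity yields $\|U\|_{1,p}\le CR$. All these norms are finite because $U$ is bounded, so $\|U\|_{1,p}\le C\|U\|_{1,p_0}$ for large $n$. Interpolating between $2$ and $p$ gives $\|U\|_{1,p}\le C\|U\|_{1,2}$, which is bounded by Lemma 6. ∎

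## 3. Densities for which the central limit theorem fails

Multiplying a density by a constant only rescales its eigenvalues and eigenfunctions, so we work with unnormalized weights. Let $\mathcal R$ be the complete metric space of measurable $r:\mathcal M\to[2^{-1/2},2^{1/2}]$ with the $L^1$ distance. Let $\mathcal S$ be the dense subset of smooth weights with values in the open interval. For $l\ge2$ and $N\in\mathbb N$, put
$$\mathcal O_{l,N}=\{r\in\mathcal R:\ \lambda_l(r)\text{ is simple and }\|\nabla u_l(r)\|_4>N\}.$$
By Theorem 3, it suffices to find a weight that is smooth away from $x_0$ and lies in all these sets.

### 3.1. Stability and Simplicity of Eigenvalues

**Lemma 11.** *Each $\lambda_j$ is continuous on $\mathcal R$, and each $\mathcal O_{l,N}$ is open.*

*Proof.* Let $r_i\to r$. The min-max principle gives $\limsup\lambda_j(r_i)\le\lambda_j(r)$. Along subsequences, the first $j$ eigenfunctions converge weakly in $H^1$ and strongly in $L^2$. Since $r_i\to r$ boundedly and in measure, the limits are orthonormal eigenfunctions of $\Delta_r$. This gives the reverse inequality. Openness follows because $\|\nabla u\|_4$ is lower semicontinuous under weak $H^1$ convergence. ∎

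The next lemma is a version of generic simplicity [24] for this family of operators.

**Lemma 12.** *For $l\ge2$, every $r\in\mathcal S$ is a $C^\infty$ limit of weights in $\mathcal S$ for which $\lambda_l$ is simple.*

*Proof.* Suppose that $\lambda=\lambda_l(r)>0$ is multiple, and consider $r+t\xi$ with $\xi$ smooth. By analytic perturbation theory [19, Chapter VII], the slopes at $t=0$ of the eigenvalue branches through $\lambda$ are the eigenvalues of the form
$$(u,v)\mapsto\int\xi\,(2r\nabla u\cdot\nabla v-\lambda uv)$$
on the eigenspace. Suppose that this form is a multiple of the inner product for every $\xi$. For orthonormal eigenfunctions $u,v$, the function $z=u+iv$ then satisfies $2r\nabla z\cdot\nabla z=\lambda z^2$, with the complex bilinear product. Consequently,
$$\Delta_r(z^4)=4\lambda z^4-12z^2\,r\nabla z\cdot\nabla z=-2\lambda z^4,$$
which contradicts $\Delta_r\ge0$. Hence an arbitrarily small perturbation lowers the multiplicity of $\lambda_l$. Finitely many such perturbations make it simple. ∎

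### 3.2. A Microstructure with Large Fourth Moment

A *laminate of finite order* is a probability measure on $2\times2$ matrices obtained from a Dirac mass by finitely many splittings. A splitting replaces all or part of an atom by two atoms that have the same barycenter and differ by a matrix of rank one. We write $(\alpha,\beta)$ for $\operatorname{diag}(\alpha,\beta)$. Below, $\alpha$ is the factor multiplying the gradient and $\beta$ the factor multiplying the flux, so that $\beta/\alpha$ is the conductivity.

**Lemma 13.** *For every $L$ there is a laminate of finite order $\pi$ with barycenter $(1,1)$, supported on $\{(\alpha,\beta):\alpha>0,\ \frac12\le\beta/\alpha\le2\}$, such that*
$$\int\alpha^4\,d\pi\ge L,\qquad\int\sqrt{\beta/\alpha}\;d\pi=1 .$$

*Proof.* Start at $(2,2)$ and, for $j=2,\dots,J-1$, perform the splittings
$$\delta_{(j,j)}\to\tfrac2{j+2}\delta_{(j/2,\,j)}+\tfrac j{j+2}\delta_{(j+1,\,j)},\qquad\delta_{(j+1,j)}\to\tfrac2{j+1}\delta_{(j+1,\,(j+1)/2)}+\tfrac{j-1}{j+1}\delta_{(j+1,\,j+1)} .$$
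The mass reaching $(j,j)$ is $12/((j-1)j^2(j+1))$. So the atom at $(j/2,j)$ has mass at least $cj^{-5}$. Dividing all matrices by $2$ gives a laminate $\pi_J$ with barycenter $(1,1)$, the required support, and $\int\alpha^4d\pi_J\ge c\sum_{j=2}^{J-1}j^{-1}\to\infty$.

To meet the last condition, let
$$\pi_+=\tfrac23\delta_{(1/2,1)}+\tfrac13\delta_{(2,1)},\qquad\pi_-=\tfrac23\delta_{(1,1/2)}+\tfrac13\delta_{(1,2)} .$$
The mean of $\sqrt{\beta/\alpha}$ is $5\sqrt2/6$ under $\pi_+$ and $2\sqrt2/3$ under $\pi_-$. Under $\pi_J$ it lies in $[\sqrt2/2,\sqrt2]$. Consider
$$\pi=\tfrac1{10}\pi_J+\tfrac9{10}\big(\vartheta\pi_++(1-\vartheta)\pi_-\big).$$
Under $\pi$ the mean is at most $0.7\sqrt2<1$ when $\vartheta=0$, and at least $0.8\sqrt2>1$ when $\vartheta=1$. An intermediate $\vartheta$ works. ∎

We use the following form of [23, Lemma 3.2]. *Let $\pi=\sum_i\pi_i\delta_{M_i}$ be a laminate of finite order with barycenter $I$. For every small $\delta>0$ there are a Lipschitz map $\Phi:[0,1]^2\to\mathbb R^2$, equal to the identity on the boundary, and a partition of the square into sets of area $\pi_i$ on which $|\nabla\Phi-M_i|<\delta$ a.e.*

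Apply this to the laminate of Lemma 13, and extend $\Phi-\mathrm{id}=(W,V)$ periodically. We obtain periodic functions $\alpha,\beta$ on $\mathbb R^2$, with joint distribution $\pi$, such that
$$|\partial_1W+1-\alpha|,\quad|\partial_2W|,\quad|\partial_1V|,\quad|\partial_2V+1-\beta|\ <\ \delta\qquad\text{a.e.}\tag{3.1}$$

### 3.3. Inserting the Microstructure

**Proposition 14.** *Let $r\in\mathcal S$, $l\ge2$ and $N,j\in\mathbb N$, and let $B$ be a ball. There are weights $r'\in\mathcal S\cap\mathcal O_{l,N}$ with $\|r'-r\|_{C^j(\mathcal M\setminus B)}$ arbitrarily small.*

*Proof. Step 1: preparation.* By Lemma 12 we may assume that $\lambda_l(r)$ is simple. Modify $r$ within $\mathcal S$, in a very small ball inside $B$, so that $r=1$ on a smaller ball $B'$. Write $(\lambda,u)$ for the $l$-th eigenpair of the new $r$. If the ball is small enough, Lemma 11 gives $c>0$ such that every $r''\in\mathcal R$ equal to $r$ outside $B'$ has $\lambda_l(r'')$ simple and
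$$|\lambda_i(r'')-\lambda|\ge c(1+\lambda_i(r''))\qquad\text{for }i\ne l.\tag{3.2}$$

The smooth function $u$ is not constant on $B'$. Otherwise it would vanish there, since $\lambda>0$, and this would contradict unique continuation. Flow from a level set of $u$ along $\nabla u/|\nabla u|^2$. This gives coordinates $y$ near the closure of a box $\Omega\Subset B'$ in which
$$y_1=u,\qquad\nabla u=|\nabla u|^2\partial_1 .$$
Let $\sqrt g\,dy$ be the volume element. Choose $\pi$ in Lemma 13 so that
$$\int\alpha^4d\pi\cdot\int_\Omega|\nabla u|^4>(2N+1)^4.\tag{3.3}$$

*Step 2: an approximate eigenfunction.* For a periodic function $f$, write $f_h(y)=f(y_1/h,y_2/h)$. Let $\chi\in C_c^\infty(\Omega;[0,1])$ equal $1$ on all of $\Omega$ except a set of volume at most $\delta^2$. Define
$$r^h=\begin{cases}\sqrt{\beta_h/\alpha_h}&\text{in }\Omega,\\ r&\text{elsewhere,}\end{cases}\qquad\tilde u=u+h\chi W_h .$$
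Then $r^h\in\mathcal R$. With $\Psi=h\chi|\nabla u|^2\sqrt g\,V_h$, the vector field
$$Z=g^{-1/2}\big((\partial_2\Psi)\,\partial_1-(\partial_1\Psi)\,\partial_2\big)$$
is divergence free and compactly supported in $\Omega$.

Write $\approx$ for equality up to an error of norm at most $C\delta+o(1)$ as $h\to0$. Here $C$ may depend on $\pi$ but not on $\delta$. By (3.1), in $L^2(\Omega)$,
$$\nabla\tilde u\approx\alpha_h\nabla u,\qquad(r^h)^2\nabla\tilde u\approx\beta_h\nabla u,\qquad Z\approx(\beta_h-1)\nabla u .$$
Hence $(r^h)^2\nabla\tilde u\approx r^2\nabla u+Z$ in $L^2(\mathcal M)$. Since $\int\sqrt{\beta/\alpha}\,d\pi=1$, we also have $r^h\tilde u\to ru$ weakly in $L^2$, and so strongly in $H^{-1}$. The equation for $u$ now gives
$$\operatorname{div}\big((r^h)^2\nabla\tilde u\big)+\lambda r^h\tilde u\approx0\qquad\text{in }H^{-1}(\mathcal M).$$
Expand $\tilde u$ in eigenfunctions of $\Delta_{r^h}$ and use (3.2). We find $\tilde u\approx c_hu_l(r^h)$ in $H^1$, where $|c_h|\le\|\tilde u\|_{L^2(r^h)}\le2$ for small $h$.

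*Step 3: the fourth moment.* The field $F=\alpha_h\nabla u\,\mathbf 1_\Omega$ is bounded independently of $\delta$ and $h$, and $F\approx c_h\nabla u_l(r^h)$ in $L^2(\Omega)$. Pairing with $|F|^2F$ gives
$$\|F\|_4^4\le2\|F\|_4^3\,\|\nabla u_l(r^h)\|_4+C\delta+o(1).$$
As $h\to0$, $\|F\|_4^4$ tends to the left side of (3.3). Choosing first $\delta$ and then $h$ small, we obtain $r^h\in\mathcal O_{l,N}$. This set is open, so we can replace $r^h$ by a nearby element of $\mathcal S$ that equals $r$ outside $B$. ∎

*Proof of Theorem 2.* List the sets $\mathcal O_{l,N}$ as $\mathcal O_1,\mathcal O_2,\dots$. Start with $r_0=1$ and $\mathcal K_0=\mathcal R$. We choose inductively $r_j\in\mathcal S$ and a closed ball $\mathcal K_j\subset\mathcal R$ centered at $r_j$, with radius in $(0,2^{-j}]$, such that
$$\mathcal K_j\subset\mathcal O_j\cap\mathcal K_{j-1},\qquad\|r_j-r_{j-1}\|_{C^j(\mathcal M\setminus B(x_0,1/j))}\le2^{-j}.$$
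To do so, apply Proposition 14 to $r_{j-1}$ and a ball $B\subset B(x_0,1/j)$. If $B$ and the perturbation outside $B$ are small enough, then $r_j$ lies in the interior of $\mathcal K_{j-1}$. Lemma 11 provides $\mathcal K_j$.

The $r_j$ converge in $L^1$ and in $C^\infty_{\rm loc}(\mathcal M\setminus\{x_0\})$ to a weight $r\in\bigcap_j\mathcal O_j$; set $r(x_0)=1$. For $\rho=r/\int r$, all eigenvalues are simple and $\nabla u_l\notin L^4$ for every $l\ge2$. Theorem 3 gives (1.6). ∎

Proposition 14 also shows that each open set $\mathcal O_{l,N}$ is dense in $\mathcal R$. This proves Remark 1.

## 4. Conclusions

The Gaussian fluctuations found in [21] do not require a smooth density, but they do require $\nabla u_l\in L^4$. On surfaces, a bound on the contrast guarantees the CLT exactly when that bound is less than $2$.

Several questions remain. We have not shown that $\sigma_l<\infty$ is sufficient for the CLT for an individual density. Above the threshold, the limit laws and the true growth of $n\operatorname{Var}\hat\lambda_l$ are unknown, and Remark 2 gives only an upper bound. Finally, other normalizations of the graph weights replace $\rho^2$ by other powers of $\rho$, and it would be useful to determine their thresholds.

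## Appendix A. Some facts about nonlocal seminorms

The following hold for $1\le p<\infty$ on $\mathbb R^m$, and on $\mathcal M$ for small $\varepsilon$.

**(A1)** *Replacing the radius $2\varepsilon$ in $[f]_p$ by any fixed positive multiple of $\varepsilon$ changes it by at most a constant factor.*

If $d(x,y)\le t\varepsilon$, average $|f(x)-f(y)|\le|f(x)-f(z)|+|f(z)-f(y)|$ over $z$ in the ball of radius $t\varepsilon/4$ about the midpoint. This bounds the seminorm of radius $t\varepsilon$ by a multiple of the one of radius $3t\varepsilon/4$, and we iterate. Since $\eta(c_0)>0$ for some $c_0>0$, it follows that $\|Df\|_p$ is comparable to $[f]_p$ on $\mathbb R^m$.

**(A2)** Let $f^\flat(x)$ be the average of $f$ against a normalized smooth radial bump supported in $B(x,c_0\varepsilon)$. The kernel has integral $1$, and its $x$-gradient has integral $0$. Hence
$$|f^\flat(x)-f(x)|+\varepsilon|\nabla f^\flat(x)|\le C\varepsilon^{-m}\int_{B(x,c_0\varepsilon)}|f(y)-f(x)|\,dy .$$
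Therefore $\|f-f^\flat\|_p\le C\varepsilon[f]_p$ and $\|\nabla f^\flat\|_p\le C[f]_p$. On a Euclidean cube $Q$ the same bounds hold with $\|Df\|_{L^p(Q)}$ on the right.

For a fixed cube and $\varepsilon\le1$, Poincaré's inequality for $f^\flat$ gives $\inf_c\|f-c\|_{L^2(Q)}\le C\|Df\|_{L^2(Q)}$. By Rellich's theorem, a sequence with $\varepsilon\to0$, bounded $L^2$ norms and bounded seminorms for $p=2$ is precompact in $L^2$, with limits in $H^1$.

## Appendix B. Regularity for equations with measurable coefficients

Let $2<p<s<p_m(\kappa)$. The operators $T_A$ are self-adjoint on $L^2$. By duality and interpolation they are bounded on $L^t$ for all $t\in[s',s]$, uniformly over $A\in\mathcal A_\kappa$.

**(B1)** *If $\nabla w\in L^p(\mathbb R^m)$ and $|\int A\nabla w\cdot\nabla\varphi|\le N\|\nabla\varphi\|_{p'}$ for all $\varphi\in C_c^\infty$, then $\|\nabla w\|_p\le CN$.*

Gradients of test functions are dense among gradient fields in $L^p$ and in $L^{p'}$. So for every test field $\Phi$ we have $\int\nabla w\cdot\Phi=\int A\nabla w\cdot T_A\Phi\le CN\|\Phi\|_{p'}$.

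**(B2)** *If $Q$ is a unit cube and $w\in H^1(4Q)$ solves $\operatorname{div}(A\nabla w)=0$, then $\|\nabla w\|_{L^s(3Q)}\le C_0\|\nabla w\|_{L^2(4Q)}$.*

Subtract the mean of $w$. For a cutoff $\chi$,
$$\operatorname{div}(A\nabla(\chi w))=\operatorname{div}(wA\nabla\chi)+A\nabla w\cdot\nabla\chi .$$
The last term has compact support and mean zero. Suppose that $\nabla w\in L^t$, $t\geq 2$, on a cube containing the support of $\chi$. By the Sobolev inequality, the right side is the divergence of a field in $L^2\cap L^{\tilde t}$ whenever $t\le\tilde t\le s$ and $1/\tilde t\ge1/t-1/m$. Applying $T_A$ gives $\nabla(\chi w)\in L^{\tilde t}$, with the corresponding bound. Finitely many steps reach $s$.

**Proof of (1.4).** Let $\nabla w=T_AG$ and $q=A\nabla w-G$, and put $X_\pm=\nabla w\pm q$. Let $\Pi$ be the orthogonal projection onto gradient fields, and let $S=2\Pi-I$. Up to sign, $S$ is the Beurling–Ahlfors transform on $1$-forms. Then $X_+=SX_-$ and
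$$X_-=MSX_-+(I+M)G,\qquad M=(I-A)(I+A)^{-1},\qquad|M|\le k:=\frac{\kappa-1}{\kappa+1}.$$
If $k\|S\|_{L^s\to L^s}<1$, a Neumann series bounds $T_A$ on $L^s$. The norm of $S$ is finite by Calderón–Zygmund theory, and continuous in $s$ by interpolation. With $N_m=\|S\|_{L^4\to L^4}$, we get $\kappa_m\ge(N_m+1)/(N_m-1)>1$.

For $m=2$, write $q=(\partial_2V,-\partial_1V)$ and $f=w+iV$. Then $2|f_{\bar z}|=|X_-|$ and $2|f_z|=|X_+|$. Hence $f_{\bar z}=\mu f_z+h$ with $|\mu|\le k$ and $|h|\le|G|$. Equivalently, $(I-\mu\mathcal B)f_{\bar z}=h$, where $\mathcal B$ is the planar Beurling transform.

The theorem of Astala, Iwaniec and Saksman [7] (see also [6, Chapter 14]) states that $I-\mu\mathcal B$ is invertible on $L^s(\mathbb C)$ whenever $\|\mu\|_\infty\le k<1$ and $1+k<s<1+1/k$, with inverse bounded in terms of $k$ and $s$. The inverses on $L^2$ and $L^s$ agree on $L^2\cap L^s$. Indeed, $(I-\omega\mu\mathcal B)^{-1}h$ is holomorphic near $|\omega|\le1$ in both spaces, and is given by the same Neumann series for small $\omega$. Thus $\|\nabla w\|_s\le C\|G\|_s$ for $2\le s<1+1/k=2\kappa/(\kappa-1)$. ∎
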